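# FULLY DYNAMIC REGULARIZED SUBMODULAR MAXIMIZATION WITH OPTIMAL RATIO AND WORST-CASE POLYLOGARITHMIC UPDATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized submodular maximization seeks at most $k$ elements that maximize a monotone submodular utility $f$ minus a modular cost $\ell$. Under insertions and deletions, the best known algorithm maintains expected value $(\frac{3-\sqrt5}{2}-\epsilon)f(O)-\ell(O)$, where $O$ is optimal. It assumes an oblivious adversary, and its polylogarithmic query bound is amortized. We give an algorithm, PROFILEREG, that raises the coefficient from about $0.382$ to the optimal $1/2-\epsilon$. It makes $\mathrm{poly}(\log n,\log k,1/\epsilon)$ queries per update in the worst case and succeeds with high probability against an adaptive adversary. Moreover, its solution has value at least $(\frac{r}{1+r}-\epsilon)f(O)-r\ell(O)$ for all $r\in[0,1]$ and all feasible $O$ simultaneously. We prove that improving any point of this curve by a constant requires polynomially many queries per update.

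## 1 INTRODUCTION

Subset selection often has to weigh a utility with diminishing returns against the price of the chosen items. *Regularized submodular maximization* models this by maximizing $F=f-\ell$ over sets of size at most $k$. Since $F$ can be negative, guarantees take the form $F(S)\ge\rho f(O)-r\ell(O)$. The coefficient $\rho$ obtained at $r=1$ is called the approximation ratio (Sviridenko et al., 2017; Harshaw et al., 2019).

In the *fully dynamic* version, known as the FDRSC problem, the solution must be maintained while elements come and go. Anonymous (2027) introduced this problem. Their algorithm BATCHREG has ratio $(3-\sqrt5)/2-\epsilon$ and polylogarithmic expected amortized query complexity. The one-pass algorithms of Kazemi et al. (2021) and Nikolakaki et al. (2021) reach the same constant. The only known obstacle in the dynamic model is the barrier at $1/2$ for $\ell=0$ (Chen & Peng, 2022), so it was open whether costs make the dynamic problem harder to approximate.

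**Our Contributions.** We show that they do not, and we determine the trade-off between $\rho$ and $r$.

- PROFILEREG has ratio $1/2-\epsilon$, and achieves $\rho=r/(1+r)-\epsilon$ for all $r\in[0,1]$ at once (Theorem 5.6). Its polylogarithmic query bound holds for every update, and the adversary may see its entire state.
- For every fixed $r>0$, exceeding $r/(1+r)$ by a constant requires $n^{\Omega(1)}$ amortized queries, even against an oblivious adversary (Theorem 5.7).
- The algorithm extends to every down-closed constraint on the counts of a constant number of groups (Theorem 5.8).

Values $r<1$ matter when costs are high. The stated guarantee of BATCHREG is vacuous when $f(O)\le2.618\,\ell(O)$. For $\ell(O)\le f(O)\le4\ell(O)$, optimizing $r$ in ours gives $(\sqrt{f(O)}-\sqrt{\ell(O)})^2-\epsilon f(O)$. Our query bound has a higher degree in $\log n$ than that of BATCHREG, and we have not optimized it.

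**Technical Overview.** Suppose each element of $S$ gained at least $2\ell_e+\tau$ when it was added, and no other element gains more than this price. Then
$$2F(S)\ge f(O)-2\ell(O)-\tau(k-|S|).$$
Ratio $1/2$ would follow from a threshold $\tau$ that fills the budget exactly. A dynamic algorithm cannot simply tune $\tau$, because it processes old elements before it sees new ones.

We therefore give each level of a layered structure its own budget and threshold. The deficit disappears if the budgets match the *profile* of $O$, that is, the numbers of its elements handled by the different levels. The profile is unknown, and there are too many profiles to try. However, the inequality that a candidate solution must satisfy is linear in the profile. By the minimax theorem, $O(\log n)$ candidates for each total budget serve all profiles. We can thus branch on the budget at every level and immediately prune back to polylogarithmically many candidates. This is our main new step.

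To withstand adaptive deletions, candidates are fractional and spread their spending over many elements. We estimate their marginal gains after clipping, which keeps the number of samples polylogarithmic in $k$.

## 2 RELATED WORK

**Regularized Submodular Maximization.** The optimal offline ratio is $1-1/e$ (Sviridenko et al., 2017; Harshaw et al., 2019; Feldman, 2021). Nikolakaki et al. (2021) obtained ratio $1/2$ online *without* a cardinality constraint by doubling the costs, and our prices build on this scaling. With the constraint, Kazemi et al. (2021) obtained the one-pass curve $\rho=(2r+1-\sqrt{4r^2+1})/2$. It lies strictly below $r/(1+r)$ for every $r>0$.

**Fully Dynamic Submodular Maximization.** For $\ell=0$, ratio $1/2-\epsilon$ is known against an oblivious adversary (Monemizadeh, 2020; Lattanzi et al., 2020; Banihashem et al., 2023). For matroids, Banihashem et al. (2026) obtain $1/4-\epsilon$ with polylogarithmic amortized queries. Our levels descend from these works. Background rebuilding goes back to Overmars & van Leeuwen (1981). For submodular matching, Hajiaghayi et al. (2026) combine it with sampled marginals and with forwarding a few elements between levels.

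Several other ingredients are borrowed. Decreasing thresholds come from Badanidiyuru & Vondrák (2014), and raising all good coordinates together from Chekuri & Quanrud (2019). Kazemi et al. (2018) select from large pools to survive deletions. Preparing solutions for different placements of the optimum appears in Feldman et al. (2020) and Huang et al. (2020). Our lower bound adapts the coverage construction of Feldman et al. (2020) and the tree and truncation of Chen & Peng (2022). Its new part is the cost schedule.

## 3 PRELIMINARIES

Let $f$ be a monotone submodular function on a finite ground set with $f(\varnothing)=0$, and let $\ell_e\ge0$ be known costs. Write $f(e)=f(\{e\})$ and $f(A\mid R)=f(A\cup R)-f(R)$. The active set after $t$ updates is $V_t$, with $V_0=\varnothing$ and $|V_t|\le n$. Let $O_t$ maximize $F$ over subsets of $V_t$ of size at most $k$. We assume that $n\ge2$ is known; Appendix A removes this assumption.

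As in Anonymous (2027), we count value queries to $f$, a query may contain deleted elements, and a reinserted item is treated as a fresh copy. The functions are fixed in advance. An *adaptive* adversary may choose each update after seeing all random bits drawn so far.

For a vector $x\ge0$, write $|x|=\sum_ex_e$ and $\ell(x)=\sum_e\ell_ex_e$. The vector $x|_X$ keeps only the coordinates in $X$.

**Definition 3.1 (Poisson extension).** *Let $R(x)$ contain each $e$ independently with probability $1-\exp(-x_e)$. Define $\Phi(x)=\mathbb E f(R(x))$.*

The set $R(x+y)$ is distributed as the union of independent copies of $R(x)$ and $R(y)$. The derivative $\partial_e\Phi(x)=\mathbb Ef(e\mid R(x))$ is nonnegative and nonincreasing in $x$. Hence $\Phi(x+y)-\Phi(x)$ is nonincreasing in $x$ for $y\ge0$, and $\Phi(cx)\ge c\,\Phi(x)$ for $c\in[0,1]$.

**Definition 3.2 (Certificate).** *Given parameters $\sigma,\eta>0$ and a price $p>0$, let*
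$$g_e(x,p)=\mathbb E\min\{f(e\mid R(x))/p,\ 1/\eta\}.$$
*We say that $x$ certifies $e$ at price $p$ if $g_e(x,p)\le1+\sigma$.*

A certificate remains valid when $x$ or $p$ increases.

## 4 ALGORITHMS FOR THE FDRSC PROBLEM

We first describe PROFILEREG for one cost coefficient $r$. Section 4.2 combines several such instances.

### 4.1 Algorithm for a Fixed Value of r

Fix $r>0$ and $\epsilon,\delta\in(0,1/2]$. Put $a=1+r$ and $\rho=r/a$, and set
$$\sigma=\frac1{\lceil20/(\epsilon\rho)\rceil},\qquad L=1+\lceil\log_2n\rceil,\qquad J=\frac L\sigma,\qquad K=\Big\lceil\log_{1+\sigma}\frac k\sigma\Big\rceil,$$
$$\eta=\frac{\sigma}{LK},\qquad\Lambda=\ln\frac{nk}{\sigma\delta},\qquad q=\Big\lceil\frac{C\Lambda}{\sigma^2\eta}\Big\rceil,$$
where $C$ is a large absolute constant. Note that $\sigma\le1/40$.

An inserted element is *admitted* if $f(e)>a\ell_e$. Let $U_t$ be the set of admitted active elements. Updates to other elements only advance time.

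**Layered Structure.** There are levels $0,\dots,L-1$, and higher levels are rebuilt less often. A *version* of level $i$ never changes once built. It stores:

- a parent version of level $i+1$;
- an input set $P$ and a *forwarded* set $E\subseteq P$;
- families $\mathcal X(1),\dots,\mathcal X(J)$ of candidates.

A *candidate* $(x,v,\tau)$ consists of a fractional solution $x$, a credit $v\ge0$, and thresholds $\tau=(\tau_i,\dots,\tau_{L-1})\ge0$. The parent of level $L-1$ is a fixed root, regarded as level $L$. Each root family contains a single candidate, with $x=0$ and $v=0$.

**Growing a Candidate.** Algorithm 1 extends $x$ using a set $Q$ of admitted elements whose singleton values are at most $M$. In each phase, all elements still passing the test spend at the same rate. When at most $m$ remain, they are forwarded.

**Algorithm 1** Fractional growth

```
function TEST(e, x, p)
  draw fresh independent copies R_1, ..., R_q of R(x)
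  pass iff the average of min{f(e | R_h)/p, 1/η} is at least 1

procedure GROW(x, Q, M, m)
  y ← 0;  E' ← ∅
  for phase s = 1, ..., K do
    θ_s ← M(1+σ)^(−s);  p_e ← aℓ_e + θ_s for e ∈ Q
    A ← Q \ E';  z ← 0                          ▷ z is the phase clock
    loop
      remove from A every e that fails TEST(e, x+y, p_e)
      if |A| ≤ m then E' ← E' ∪ A; end the phase
      z' ← σηθ_s/n if z = 0, and z' ← (1+σ)z otherwise
      as the clock runs from z to z', raise y_e at rate 1/p_e for all e ∈ A,
        and terminate GROW at the moment |y| = k
      z ← z'
```

One run defines a *cut* $(y^b,\tau^b)$ for every budget $b\in(0,k]$. If $|y|$ first reaches $b$ during phase $s$, then $y^b$ is the vector at that moment and $\tau^b=\theta_s$. If $|y|$ never reaches $b$, then $y^b$ is the final vector and $\tau^b=0$.

**Branching and Pruning.** Algorithm 2 extends each parent candidate with every budget on a grid. It then prunes each family $\mathcal X(j)$ using the following polytope, which has one variable per candidate $c$:
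$$\mu\ge0,\qquad\sum_c\mu_c=1,\qquad\sum_c\mu_c\Big(v_c-\frac{jk}{J}\tau_{c,h}\Big)\ge0\quad(h=i,\dots,L-1).\tag{1}$$
The proof of Lemma 5.1 shows that this polytope is never empty.

**Algorithm 2** Construction of one version

```
procedure BUILD(i, parent, P)
  m_i ← 2^(i+2)/σ if i ≥ 1, and m_0 ← 0
  E ← the min{m_i, |P|} elements of P with largest f(e)
  Q ← P \ E;  M ← max{f(e) : e ∈ Q}, or 0 if Q = ∅
  for j' = 1, ..., J and each (x, v, τ) in the parent's X(j') do
    run GROW(x, Q, M, m_i) and add its set E' to E
    for j = j', ..., J do
      b ← (j + 1 − j')k/J
      add (x + y^b, v + b·τ^b, (τ^b, τ)) to X(j)
  for j = 1, ..., J do
    restrict X(j) to the support of a vertex of (1)
```

**Insertions and Deletions.** At time $0$, every level publishes a version built on the empty set. Level $i\ge1$ starts a BUILD at each time $t\ge0$ divisible by $2^i$. We call $t$ the *snapshot* of that version. Its queries are spread over the next $2^i$ updates, and it is published at time $t+2^i$, before any new build starts. Level $0$ is built completely after every update.

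For $i=L-1$, the input is $P=U_t$. For $i<L-1$, the parent is the latest published version of level $i+1$. The input then consists of the elements of $U_t$ that the parent forwarded or that were inserted after the parent's snapshot. The arguments of a build stay frozen while it runs.

**Output.** The *final candidates* at time $t$ are the members of $\mathcal X(J)$ at level $0$. For each of them, let $x^\circ=x|_{U_t}$ and sample $q$ sets. Each set is formed by $k$ independent draws. A draw returns $e$ with probability $x^\circ_e/((1+\sigma)k)$, and returns nothing with the remaining probability. The output $S_t$ maximizes $F$ among the sampled sets, the singletons of $U_t$, and $\varnothing$.

### 4.2 Handling All Values of r

Let $N=\lceil2/\epsilon\rceil$. Run one instance for each $r\in\{1/N,2/N,\dots,1\}$, with failure parameter $\delta/N$, and return the best output under $F$. For ratio $1/2-\epsilon$ alone, the instance with $r=1$ suffices.

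## 5 THEORETICAL ANALYSIS

We analyze one instance and then derive the main theorem. Full proofs are in Appendix B.

The first lemma says that pruning loses no profile. It holds whatever the outcomes of the tests.

**Lemma 5.1.** *In every version of level $i$, the family $\mathcal X(j)$ has at most $L+1$ candidates, each with $|x|\le(j+L-i)k/J\le(1+\sigma)k$. For all reals $o_i,\dots,o_{L-1}\ge0$ with sum at most $jk/J$, one of these candidates satisfies $v\ge\sum_ho_h\tau_h$.*

Now fix a time $t$. Its *chain* consists of the current version of level $0$ and that version's ancestors. Call a test *accurate* if passing implies $g_e(x,p)\ge1-\sigma$ and failing implies $g_e(x,p)\le1+\sigma$. Let $\mathcal G$ be the event that all tests used to build the chain are accurate. Put $M^*=\max_{e\in U_t}f(e)$, or $M^*=0$ if $U_t=\varnothing$.

On $\mathcal G$, the utility of a candidate pays for its scaled cost and its credit. Almost all of this utility survives deletions.

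**Lemma 5.2.** *On $\mathcal G$, every final candidate satisfies*
$$a\ell(x)+v\le(1+3\sigma)\Phi(x)\qquad\text{and}\qquad\Phi(x^\circ)\ge(1-3\sigma)\Phi(x).$$

For a candidate that serves the profile of $O$, the credit cancels the thresholds charged to $O$.

**Lemma 5.3.** *On $\mathcal G$, for every $O\subseteq U_t$ with $r|O|\le k$, some final candidate satisfies*
$$\Phi(x)-\ell(x)\ge(1-3\sigma)\rho f(O)-r\ell(O)-3\sigma\Phi(x)-\sigma M^*.$$

Rounding adds errors of the same kind.

**Lemma 5.4.** *With probability at least $1-\delta/2$, every final candidate satisfies*
$$F(S_t)\ge\Phi(x^\circ)-\ell(x^\circ)-2\sigma\Phi(x)-\sigma M^*.$$

Both $\sigma\Phi(x)$ and $\sigma M^*$ turn out to be small compared with $F(S_t)$. This gives the guarantee for one instance.

**Theorem 5.5.** *For every $r>0$, the instance of Section 4.1 maintains $S_t\subseteq V_t$ with $|S_t|\le k$, using $O(\sigma^{-10}\Lambda^{11})$ queries per update in the worst case. For each $t$ and every adaptive adversary, with probability at least $1-\delta$,*
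$$F(S_t)\ge(1-\epsilon)\frac r{1+r}f(O)-r\ell(O)\qquad\text{for all }O\subseteq V_t\text{ with }|O|\le k/r.$$

Taking $k=\lceil rn\rceil$ covers the unconstrained problem for any fixed $r>0$. Combining the instances with $r\le1$ gives our main theorem.

**Theorem 5.6.** *For the FDRSC problem,* PROFILEREG *maintains a feasible set $S_t$ with $\mathrm{poly}(\log n,\log k,1/\epsilon,\log(1/\delta))$ queries per update in the worst case. For each $t$ and every adaptive adversary, with probability at least $1-\delta$,*
$$F(S_t)\ge\Big(\frac r{1+r}-\epsilon\Big)f(O)-r\ell(O)$$
*for all $r\in[0,1]$ and all $O\subseteq V_t$ with $|O|\le k$. In particular, $F(S_t)\ge(\frac12-\epsilon)f(O_t)-\ell(O_t)$. If $\delta\le\epsilon$ and the adversary is oblivious, this last bound also holds for $\mathbb E[F(S_t)]$.*

Every point of this curve is optimal.

**Theorem 5.7.** *Fix $r>0$ and $0<\xi\le\min\{1,r^2/(1+r)\}$. Let $p=\lceil4/\xi\rceil$ and $k\ge p$. Suppose an algorithm guarantees*
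$$\mathbb E[F(S_t)]\ge\Big(\frac r{1+r}+\xi\Big)f(O_t)-r\ell(O_t)$$
*at every time against an oblivious adversary. Then its expected amortized query complexity is $\Omega_{r,\xi}(n^{1/p})$.*

Finally, pruning also works with several budgets.

**Theorem 5.8.** *Fix $d$ and partition the ground set into $d$ groups. Call a set feasible if its vector of group counts lies in a given down-closed subset of $\{0,\dots,k\}^d$. Then the high-probability guarantee of Theorem 5.6 can be maintained against all feasible $O$. The worst-case query bound is a polynomial in the same quantities, of degree depending on $d$.*

## 6 CONCLUSION

With polylogarithmically many queries per update, the optimal ratio for the FDRSC problem is $1/2$. At cost coefficient $r\le1$, the optimal utility coefficient is $r/(1+r)$. Our bounds count oracle queries, and the output may change entirely between updates. Achieving the same curve with polylogarithmic running time and few changes per update remains open.

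# APPENDIX

## A ADDITIONAL ALGORITHM DETAILS

If $n$ is unknown, let $I_h$ be a copy of the algorithm with size bound $2^h$ and failure parameter $\delta2^{-h}$. Initially $I_1$ supplies the output. When $|V_t|$ first reaches $2^{h-1}$, switch to $I_h$, discard earlier copies, and start $I_{h+1}$ on the empty set.

Each live copy takes exactly two steps per update. One passes on the update, unless it deletes an element the copy has not received. The other inserts an older active element that the copy lacks. A step with nothing to do only advances the copy's time.

At least $2^{h-1}$ updates pass before $I_{h+1}$ is needed, so it has caught up by then. Conditional on a copy's starting time, its internal time is a fixed function of $t$, and its guarantee applies. A union bound over $h$ gives failure probability at most $\delta$. The query bound changes by a constant factor.

## B OMITTED PROOFS

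We begin with a single run of GROW. We then treat the dynamic structure, its query cost, and the approximation guarantee. The lower bound and the extension to groups come last.

### B.1 Properties of Fractional Growth

Clipping hides rare large marginals. The first lemma shows that they cost only about an $\eta$ fraction of the value of the certified set.

**Lemma B.1.** *If $x$ certifies each $e\in Y$ at price $p_e$, then*
$$\mathbb Ef(Y\mid R(x))\le(1+\sigma)\Big(\sum_{e\in Y}p_e+\eta f(Y)\Big).$$

*Proof.* Order $Y$, and let $\Delta_e$ be the marginal of $e$ on its predecessors, so that $\sum_e\Delta_e=f(Y)$. For every $R$, submodularity gives
$$f(Y\mid R)\le\sum_{e\in Y}\min\{f(e\mid R),\Delta_e\}\le\sum_{e\in Y}(p_e+\eta\Delta_e)\min\Big\{\frac{f(e\mid R)}{p_e},\frac1\eta\Big\}.$$
The second inequality holds because each term on the right is at least $f(e\mid R)$ or at least $\Delta_e$. Take expectations. □

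A *piece* $u$ of a cut $y^b$ is the part added during one phase. Its *spend* is $w(u)=\sum_ep_eu_e$, at the prices of that phase.

**Lemma B.2.** *Suppose all tests in* GROW$(x,Q,M,m)$ *are accurate. Fix $b\in(0,k]$, and let $W$ be the total spend of the pieces of $y^b$.*

*(a) We have $W\ge a\ell(y^b)+b\tau^b$ and $\Phi(x+y^b)-\Phi(x)\ge(1-2\sigma)W$.*

*(b) The vector $x+y^b$ certifies every $e\in Q\setminus E'$ at price $a\ell_e+(1+\sigma)\tau^b+\sigma M/k$.*

*(c) Let $u$ be a piece, and let $x'$ be the value of $x+y$ when its phase begins. For every $X\subseteq Q$ with $|X|\le\sigma m$,*
$$\Phi(x'+u|_X)-\Phi(x')\le(1+\sigma)^2\big(\sigma w(u)+\eta\Phi(u)\big).$$

*Proof.* (a) Every price used in $y^b$ is at least $a\ell_e+\tau^b$, and $|y^b|=b$ whenever $\tau^b>0$. This gives the first inequality.

For the second, fix a piece $u$. Element $e$ is raised during the clock interval $[0,w_e]$, where $w_e=p_eu_e$. The piece therefore increases $\Phi$ by
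$$\sum_e\int_0^{w_e}\frac{\partial_e\Phi}{p_e}\,dz,$$
with derivatives taken along the trajectory. The integrand is at least $g_e(\cdot,p_e)$, which is nonnegative and nonincreasing along the trajectory. Let $z_1=\sigma\eta\theta_s/n$, where $s$ is the phase.

- If $w_e>z_1$, then $e$ passed a test at a clock value in $[w_e/(1+\sigma),w_e]$. Its integral is at least $(1-\sigma)w_e/(1+\sigma)\ge(1-2\sigma)w_e$.
- If $0<w_e\le z_1$, then $e$ passed at clock $0$. The total mass added by clock $z_1$ is at most $nz_1/\theta_s=\sigma\eta$. This mass changes the random set with probability at most $\sigma\eta$, so it lowers $g_e$ by at most $\sigma$. The integral is again at least $(1-2\sigma)w_e$.

Sum over elements and pieces.

(b) Put $\theta_0=M$. After $s$ completed phases, every element of $Q$ not yet in $E'$ is certified at price $a\ell_e+\theta_s$. For $s=0$ this follows from $f(e)\le M$. For $s\ge1$, the element failed a test in phase $s$.

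If the cut occurs in phase $s$, use $\theta_{s-1}=(1+\sigma)\tau^b$. Otherwise all $K$ phases were completed, and $\theta_K\le\sigma M/k$.

(c) Assume $u\ne0$, and let $\bar z$ be the last clock value of the piece. Every element has $w_e\le\bar z$, and more than $m$ elements have $w_e=\bar z$. Hence $\sum_{e\in X}w_e\le\sigma m\bar z\le\sigma w(u)$.

By the proof of (b), $x'$ certifies each element in the support of $u$ at price $(1+\sigma)p_e$. Apply Lemma B.1 to an independent set $Y=R(u|_X)$ and average over $Y$. The claim follows from $\mathbb P[e\in Y]\le u_e$ and $\mathbb Ef(Y)\le\Phi(u)$. □

### B.2 Properties After Dynamic Updates

**PROOF OF LEMMA 5.1**

Branching serves every profile, and minimax turns this into one distribution that serves them all.

*Proof.* Use downward induction on $i$. The claims are trivial for the root. A new candidate in $\mathcal X(j)$ has mass at most
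$$\big[(j'+L-i-1)+(j+1-j')\big]k/J=(j+L-i)k/J.$$

Given a profile $o$, let $\bar o=\sum_{h>i}o_h$ and $j'=\max\{1,\lceil\bar oJ/k\rceil\}$. Then $j'\le j$ and $j'\le\bar oJ/k+1$, so
$$b=(j+1-j')k/J\ge jk/J-\bar o\ge o_i.$$
By induction, the parent's family $\mathcal X(j')$ contains a candidate with credit at least $\sum_{h>i}o_h\tau_h$. Its extension gains credit $b\tau^b\ge o_i\tau_i$. Thus the unpruned family serves every profile.

Apply this to $o=(jk/J)\lambda$, where $\lambda$ is any distribution on $\{i,\dots,L-1\}$. In the matrix game with entries $v_c-(jk/J)\tau_{c,h}$, every mixed column strategy then has a row with nonnegative payoff. By the minimax theorem, (1) is feasible. It has at most $L+1$ constraints besides nonnegativity, so a vertex $\mu$ has at most $L+1$ nonzero entries.

Finally, for any profile with sum at most $jk/J$,
$$\mathbb E_{c\sim\mu}\sum_ho_h\tau_{c,h}\le\frac{jk}J\max_h\mathbb E_{c\sim\mu}\tau_{c,h}\le\mathbb E_{c\sim\mu}v_c.$$
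So some candidate in the support of $\mu$ serves that profile. □

For the chain at time $t$, let $P_i,E_i,M_i$ denote the values of $P,E,M$ at level $i$.

**Lemma B.3.** *At most $\sigma m_i$ elements of $P_i$ are inactive at time $t$, and $M_i\le M^*$. Every $e\in U_t$ lies in $P_i\setminus E_i$ for some $i$.*

*Proof.* Let $t=t_0\ge t_1\ge\dots\ge t_{L-1}$ be the snapshots in the chain. At any time, the latest published version of level $i\ge1$ has a snapshot less than $2^{i+1}$ updates old. Thus $t_{i-1}-t_i<2^{i+1}$, and $t-t_i<2^{i+2}=\sigma m_i$. Also $P_0\subseteq U_t$. This proves the first claim.

If $M_i>0$, at least $m_i+1$ elements of $P_i$ have singleton value at least $M_i$. One of them is still active, so $M_i\le M^*$.

For $e\in U_t$, take the largest $i$ with $e\in U_{t_i}$. Either $i=L-1$ or $e$ was inserted after $t_{i+1}$, so $e\in P_i$. The element is active throughout $[t_i,t]$. Hence, whenever a level $h\le i$ forwards it, it belongs to $P_{h-1}$. Since $m_0=0$, level $0$ forwards nothing. □

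### B.3 Worst-Case Query Complexity

We bound the number of tests without assuming that they are accurate. The same count then gives the failure probability.

**Lemma B.4.** *Each update uses $O(\sigma^{-10}\Lambda^{11})$ queries. For each $t$ and every adaptive adversary, $\mathbb P[\mathcal G]\ge1-\delta/2$.*

*Proof.* We have $L=O(\Lambda)$, $J,K=O(\Lambda/\sigma)$, and $q=O(\Lambda^3/\sigma^4)$.

In GROW, admission gives $p_e\le2M$. If the clock reaches $z$, some coordinate is at least $z/(2M)$, so $z\le2Mk$. The first positive checkpoint is at least $\sigma^2\eta M/(2kn)$. Each phase therefore has $O(\Lambda/\sigma)$ rounds of tests. A build calls GROW at most $J(L+1)$ times, so it performs $O(|P|\Lambda^4/\sigma^3)$ tests.

A version of level $i+1$ forwards at most $m_{i+1}(1+KJ(L+1))$ elements. Fewer than $2^{i+2}$ updates separate its snapshot from that of a child. Hence the input of level $i$ has size $O(2^i\Lambda^3/\sigma^3)$. This also holds at the top level, since $n\le2^{L-1}$.

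A test costs $2q$ queries. A build at level $i$ thus costs $O(2^i\Lambda^{10}/\sigma^{10})$ queries, spread over $2^i$ updates. Summing over the $L$ levels gives the stated bound. Admission and output add only $1+(L+1)q$ queries.

Each test draws fresh samples after its arguments are fixed, and its summands lie in $[0,1/\eta]$. By the multiplicative Chernoff bounds, it is inaccurate with conditional probability at most $\exp(-q\eta\sigma^2/3)\le\exp(-C\Lambda/3)$. The schedule and $t$ alone determine which builds form the chain. These builds perform $O(n\Lambda^5/\sigma^3)$ tests, so a union bound finishes the proof for large $C$. □

### B.4 Approximation Analysis

**PROOF OF LEMMA 5.2**

*Proof.* A final candidate is a sum of one cut from each level of the chain, so it has at most $LK$ pieces. Let $W$ be their total spend. Summing Lemma B.2(a) over the levels gives
$$a\ell(x)+v\le W\le\frac{\Phi(x)}{1-2\sigma}\le(1+3\sigma)\Phi(x).$$

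Consider a piece $u$, and let $x'$ be the sum of all earlier pieces. Write $u^\circ$ and $x'^\circ$ for their restrictions to $U_t$. By diminishing returns,
$$\Phi(x'+u)-\Phi(x')\le\big[\Phi(x'+u-u^\circ)-\Phi(x')\big]+\big[\Phi(x'^\circ+u^\circ)-\Phi(x'^\circ)\big].$$
By Lemma B.3, Lemma B.2(c) applies to the first bracket. When we sum over pieces, the left side and the second bracket telescope. Using $\Phi(u)\le\Phi(x)$ and $LK\eta=\sigma$, we obtain
$$\Phi(x)-\Phi(x^\circ)\le(1+\sigma)^2\big(\sigma W+\sigma\Phi(x)\big)\le(1+\sigma)^2(2+3\sigma)\sigma\Phi(x)\le3\sigma\Phi(x).\qquad\square$$

**PROOF OF LEMMA 5.3**

*Proof.* By Lemma B.3, we can partition $O$ into sets $O^i\subseteq P_i\setminus E_i$. Apply Lemma 5.1 with $o_i=r|O^i|$ to obtain a final candidate with $v\ge r\sum_i|O^i|\tau_i$.

By Lemma B.2(b) and $M_i\le M^*$, its vector $x$ certifies each $e\in O^i$ at price $a\ell_e+(1+\sigma)\tau_i+\sigma M^*/k$. Monotonicity of $f$ and Lemma B.1 give
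$$f(O)\le\Phi(x)+(1+\sigma)^2\Big(a\ell(O)+\frac{v+\sigma M^*}r\Big)+(1+\sigma)\eta f(O).$$
Divide by $(1+\sigma)^2$, use $\eta\le\sigma$, and multiply by $\rho=r/a$. This yields
$$(1-3\sigma)\rho f(O)\le\frac{r\Phi(x)+v}a+r\ell(O)+\sigma M^*.$$
By Lemma 5.2, the fraction is at most $\Phi(x)-\ell(x)+3\sigma\Phi(x)$. □

**PROOF OF LEMMA 5.4**

We bound the mean and variance of one sample, and then take the best of $q$ samples.

*Proof.* Fix a final candidate and put $G=\Phi(x^\circ)-\ell(x^\circ)$. Since $F(S_t)\ge0$, we may assume $G>0$. The draws are well defined by Lemma 5.1. Let $S$ be one sampled set. Let $Z$ be $f(S)$ minus the cost of the draws counted with multiplicity, so that $F(S)\ge Z$.

By submodularity, the expected utility is concave in the number of draws. A Poisson number of draws with mean $k$ produces $R(x^\circ/(1+\sigma))$. Jensen's inequality gives
$$\mathbb Ef(S)\ge\Phi\big(x^\circ/(1+\sigma)\big)\ge\Phi(x^\circ)/(1+\sigma).$$
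The expected cost of the draws is $\ell(x^\circ)/(1+\sigma)$, so $\mathbb EZ\ge G/(1+\sigma)$.

Let $Z_h$ be the value of $Z$ with draw $h$ omitted. The Efron–Stein inequality states that $\operatorname{Var}Z\le\sum_h\mathbb E(Z-Z_h)^2$ (Boucheron et al., 2013, Theorem 3.1). Here $Z-Z_h$ is a marginal gain minus a cost. Both lie in $[0,M^*]$, so $(Z-Z_h)^2$ is at most $M^*$ times their sum. By submodularity, these marginal gains sum to at most $f(S)$. Therefore
$$\operatorname{Var}Z\le M^*\big(\mathbb EZ+2\ell(x^\circ)\big)\le\omega^2,\qquad\text{where }\omega=\tfrac12(M^*+\mathbb EZ)+\ell(x^\circ).$$

Cantelli's inequality gives $\mathbb P[Z\le\mathbb EZ-\sigma\omega]\le1/(1+\sigma^2)$. Moreover,
$$\mathbb EZ-\sigma\omega\ge(1-2\sigma)G-\sigma\ell(x^\circ)-\sigma M^*\ge G-2\sigma\Phi(x)-\sigma M^*.$$
The probability that all $q$ samples fail for some final candidate is at most $(L+1)(1+\sigma^2)^{-q}\le\delta/2$. □

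**PROOF OF THEOREM 5.5**

*Proof.* Feasibility holds by construction, and Lemma B.4 gives the query bound. With probability at least $1-\delta$, both $\mathcal G$ and the event of Lemma 5.4 occur. Neither event depends on $O$, and we assume both.

Removing a non-admitted element $e$ from $O$ lowers $f(O)$ by at most $a\ell_e$. Since $\rho a=r$, this does not lower $(1-\epsilon)\rho f(O)-r\ell(O)$. We may therefore assume $O\subseteq U_t$.

Take the candidate of Lemma 5.3, and write $\Phi=\Phi(x)$. Lemmas 5.2 and 5.4 give
$$F(S_t)\ge\Phi-\ell(x)-5\sigma\Phi-\sigma M^*.\tag{2}$$

Let $\kappa=\sigma/\rho\le\epsilon/20\le1/40$. Every admitted element has $F(\{e\})\ge\rho f(e)$, so $\sigma M^*\le\kappa F(S_t)$. Lemma 5.2 also gives $\Phi-\ell(x)\ge(\rho-3\sigma)\Phi$. With (2), this implies $(1-8\kappa)\rho\Phi\le(1+\kappa)F(S_t)$, and hence $\sigma\Phi\le\frac32\kappa F(S_t)$.

Now combine (2) with Lemma 5.3:
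$$(1-3\sigma)\rho f(O)-r\ell(O)\le F(S_t)+8\sigma\Phi+2\sigma M^*\le(1+14\kappa)F(S_t).$$
Dividing by $1+14\kappa$ and using $\sigma\le\kappa$ gives $F(S_t)\ge(1-17\kappa)\rho f(O)-r\ell(O)$. Finally, $17\kappa\le\epsilon$. □

**PROOF OF THEOREM 5.6**

*Proof.* Each of the $N$ instances has $\sigma=\Omega(\epsilon^2)$, which gives the query bound. All of them succeed together with probability at least $1-\delta$.

Given $r\in[0,1]$, round it down to a multiple $r'$ of $1/N$. Then
$$(1-\epsilon)\frac{r'}{1+r'}\ge\frac{r'}{1+r'}-\frac\epsilon2\ge\frac r{1+r}-\epsilon.$$
If $r'>0$, apply Theorem 5.5, noting that $|O|\le k\le k/r'$ and $r'\le r$. If $r'=0$, the empty set suffices.

For the expectation, use the instance with $r=1$ and the fact that $F(S_t)\ge0$ always. For $\delta\le\epsilon$,
$$\mathbb E[F(S_t)]\ge(1-\epsilon)\Big(\frac{1-\epsilon}2f(O_t)-\ell(O_t)\Big)\ge\Big(\frac12-\epsilon\Big)f(O_t)-\ell(O_t).\qquad\square$$

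### B.5 The Lower Bound

**PROOF OF THEOREM 5.7**

We hide a valuable chain of elements. We show that sets missing the chain have low value, and that finding it takes many queries. Apart from $\rho=r/(1+r)$, the parameters here are unrelated to those of the algorithm.

*Proof.* **The instance.** Let $D=\lfloor(n/2)^{1/p}\rfloor$, and take $n$ large enough that $D\ge2$. Consider a complete $D$-ary tree with depths $1,\dots,p$. Each node $w$ at depth $i$ owns a block $B_w$ of $D^{p+1-i}$ elements.

For every internal node $v$, independently choose a uniformly random injection $\pi$ from its children into $B_v$. Declare $\pi(w)$ to be the parent of all elements of $B_w$. This defines a forest on the elements.

Mark each element of depth $i$ independently with probability $1/(p+1-i)$. Let $\varphi(S)$ be the probability that $S$ contains a marked element with no marked proper ancestor. For fixed $\pi$, this is a weighted coverage function. Put $c_p=0$, and for $i<p$ put
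$$z_i=\Big(1-\frac ip\Big)^r,\qquad\lambda_i=\ln\frac{p+1-i}{p-i},\qquad c_i=\frac{\lambda_i}p\sum_{j=i}^{p-1}z_j.$$
With $\beta=1/\lceil4pr/\xi\rceil$, define
$$f(S)=\min\{1,\varphi(S)+\beta|S|\},\qquad\ell_e=c_i+\beta\quad\text{for }e\text{ of depth }i.$$
The function $f$ is normalized, monotone, and submodular.

The updates follow a depth-first traversal of the tree, inserting each block on entry and deleting it on exit. This sequence does not depend on $\pi$. It has length $2pD^p$, and at most $2D^p\le n$ elements are active at once.

**The gap.** Consider a time $t$ at which a leaf block has just been inserted. Let $v_1,\dots,v_p$ be the path to that leaf. Put $o_i=\pi(v_{i+1})$ for $i<p$, choose any $o_p\in B_{v_p}$, and let $O=\{o_1,\dots,o_p\}$.

The first marked element of $O$ always exists, and its index is uniform on $\{1,\dots,p\}$. In particular, $f(O)=1$. Since $r\sum_{i\le j}\lambda_i=-\ln z_j$, we also have
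$$r\ell(O)=rp\beta-\frac1p\sum_{j<p}z_j\ln z_j.\tag{3}$$

Suppose $S\subseteq V_t$ avoids $o_1,\dots,o_{p-1}$. For $j<p$, put $u_j=\sum_{i\le j}\lambda_i|S\cap B_{v_i}|$. Condition on $o_j$ being the first marked element of $O$. The elements of $S$ with no marked proper ancestor are then exactly those of depth at most $j$, and they are all unmarked with probability $\exp(-u_j)$. Also $\sum_ic_i|S\cap B_{v_i}|=\frac1p\sum_{j<p}z_ju_j$. Hence
$$F(S)\le\frac1p+\frac1p\sum_{j<p}\big(1-\exp(-u_j)-z_ju_j\big)\le\frac1p+\frac1p\sum_{j<p}(1-z_j+z_j\ln z_j),$$
where the last step maximizes each term over $u_j$.

We have $\frac1p\sum_{j<p}(1-z_j)\le\int_0^1(1-(1-x)^r)\,dx=\rho$. Together with (3) and $1/p+rp\beta\le\xi/2$, this gives
$$F(S)\le\Gamma:=\rho+\xi/2-r\ell(O).$$
Taking $S=\varnothing$ shows that $\Gamma\ge0$. Every set of size at least $1/\beta$ also has value at most $0\le\Gamma$.

On the other hand, $\rho+\xi\le r$, $f(O_t)\le1$, and $F(O_t)\ge F(O)$. The promised expected value is therefore
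$$rF(O_t)-(r-\rho-\xi)f(O_t)\ge rF(O)-(r-\rho-\xi)=\Gamma+\xi/2.$$
Since $F\le1$, with probability at least $\xi/2$ the output has fewer than $1/\beta$ elements and contains some $o_i$ with $i<p$.

**From queries to probes.** A *probe on $w$* asks whether $\pi(w)=e$ for one element $e$. A query of size at least $1/\beta$ has answer $1$ and needs no probe.

For a smaller query $S$, the answer depends only on the shape of the forest formed by $S$ and its ancestors. Those ancestors are the elements $\pi(w)$ for known nodes $w$, and distinct nodes give distinct elements. It thus suffices to learn which of them equal which members of $S$. This takes at most one probe per ordered pair in $S$, so at most $\beta^{-2}$ probes.

At each leaf time, if $|S_t|<1/\beta$, we also probe whether $\pi(v_{i+1})=e$ for every $i<p$ and $e\in S_t\cap B_{v_i}$. If the expected amortized query complexity is $Q$, the expected total number of probes is at most $2pD^p(Q+1)\beta^{-2}$.

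Call $w$ *found* if some probe on $w$ succeeds. By the gap argument, each root-to-leaf path contains a found node with probability at least $\xi/2$.

**Counting found nodes.** Let $w$ have depth $i+1$, and let $N_w$ be the number of probes on it. Fix the algorithm's random bits and all other values of $\pi$. Then $\pi(w)$ is uniform on $m=D^{p+1-i}-D+1\ge D^{p+1-i}/2$ values.

Consider the run in which all probes on $w$ fail, stopped if it exhausts these values. Suppose it tries $N'$ of them. The true run agrees with it until the first success on $w$. So $w$ is found with probability $N'/m$, while the expected number of probes on $w$ is at least $\frac1m\sum_{h=1}^m\min\{h,N'\}\ge N'/2$. Averaging over the fixed choices gives
$$\mathbb P[w\text{ is found}]\le\frac{4\,\mathbb E[N_w]}{D^{p+1-i}}.$$

The node $w$ lies on a $D^{-i}$ fraction of the root-to-leaf paths. Summing over $w$ yields
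$$\frac\xi2\le\frac4{D^{p+1}}\sum_w\mathbb E[N_w]\le\frac{8p(Q+1)}{\beta^2D}.$$
Thus $Q=\Omega_{r,\xi}(D)=\Omega_{r,\xi}(n^{1/p})$. □

### B.6 Several Groups

**PROOF OF THEOREM 5.8**

We first handle a separate bound for each group and then reduce the general case to it.

*Proof.* Suppose group $c$ has bound $k_c\le k$, and discard groups with $k_c=0$. Use $K=\lceil\log_{1+\sigma}(dk/\sigma)\rceil$ and $\eta=\sigma/(dLK)$, and index the families by $j\in\{1,\dots,J\}^d$.

A build now has $d$ consecutive stages. Stage $c$ applies Algorithm 2 to the input elements of group $c$, extending the candidates of the preceding stage. The first stage extends those of the parent version. Stage $c$ uses $k_c$ in place of $k$ for the stopping mass and the budgets, changes only the coordinate $j_c$, and appends one threshold. The version forwards everything forwarded by its stages.

A profile now has one entry per stage, and its entries for group $c$ sum to at most $j_ck_c/J$. The branching argument of Lemma 5.1, applied to coordinate $c$, shows that the unpruned family serves every profile. It also bounds the mass in group $c$ by $(1+\sigma)k_c$.

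The profiles form a polytope. Minimax therefore gives a distribution $\mu$ with $\mathbb E_\mu v\ge\langle o,\mathbb E_\mu\tau\rangle$ for every profile $o$. By Carathéodory's theorem, some distribution on at most $dL+2$ candidates has the same mean of $(v,\tau)$. We prune to its support. Each stage then holds at most $J^d(dL+2)$ candidates, so the counting in Lemma B.4 remains polylogarithmic, with $C$ depending on $d$.

Lemmas B.2 and B.3 hold stage by stage. Lemma 5.2 follows with $dLK$ pieces in place of $LK$. In Lemma 5.3, the additive price per element is now $\sigma M^*/(dk)$ and $|O|\le dk$, so the same bound results for $r\le1$. To round, make $k_c$ draws from group $c$, with probabilities $x^\circ_e/((1+\sigma)k_c)$. Lemma 5.4 follows by applying Jensen's inequality to one group at a time; its variance bound is unchanged. The proofs of Theorems 5.5 and 5.6 now apply to every $O$ that respects the group bounds.

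For a general down-closed constraint, run this algorithm for every feasible vector $(k_c)$ with entries in $\{0\}\cup\{\lceil(1+\epsilon)^h\rceil:h\ge0\}$, and return the best output. There are $O(\epsilon^{-1}\log(2k))^d$ such vectors, and we divide $\delta$ among them.

Given a feasible $O$, round its group counts down to this grid, and keep a uniformly random subset of that size from each group. Each element is kept with probability at least $1-\epsilon$. By submodularity, a kept element contributes at least its marginal in a fixed ordering of $O$. Some outcome therefore has utility at least $(1-\epsilon)f(O)$, and its cost is at most $\ell(O)$. Apply the guarantee to that outcome and rescale $\epsilon$. □
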